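# Sharp Asymptotics of Cost-Sensitive SVM, One Constraint at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kini, Paraskevas, Oymak and Thrampoulidis determined the limiting balanced error of the cost-sensitive SVM on high-dimensional Gaussian mixtures, using the convex Gaussian min-max theorem. We give a short, elementary proof of their theorem at full strength. It rests on one inequality, which bounds how much a single Gaussian constraint can shrink a convex set. The inequality follows by rotating two Gaussian vectors and evaluating a one-dimensional integral. Applied row by row to the data matrix, it produces a feasible classifier. Applied column by column, it produces a matching dual certificate. No Gaussian comparison theorem, concentration of measure, or prior result on linear separability is needed. The same proof covers the group-sensitive SVM.

## 1 Introduction

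### 1.1 Motivation

The cost-sensitive SVM (CS-SVM) protects a rare class by requiring a larger margin on its examples. The main theorem of Kini et al. [KPOT21, Theorem 1] quantifies the effect. For Gaussian-mixture data of dimension proportional to the sample size, it gives the limit of each class-conditional error through a low-dimensional deterministic problem.

Its proof has several layers. Gordon's comparison inequality [Gor85] yields the convex Gaussian min-max theorem (CGMT) [TOH15], which replaces the SVM by an auxiliary random program. That program is reduced to a few scalar variables, and a constrained copy of it is analyzed to locate the minimizer. The treatment of unbounded multipliers and part of the localization are taken from [DKT19]. Feasibility is taken from [KT21].

The final formula, however, has a simple form: a sum of expected squared violations, one per example, is balanced against the dimension. *Can the theorem be proved by charging each example its own term of this sum? Can the same estimate also certify optimality?*

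### 1.2 Contributions

We answer both questions affirmatively.

• **The cost of one constraint:** Measure the size of a convex set by its squared support function in a Gaussian direction. Lemma 1 shows, in the sense of Laplace transforms, that a Gaussian half-space reduces this size by at most an expected squared violation. The bound is non-asymptotic and independent of the dimension.

• **Matching bounds from one lemma:** Iterating Lemma 1 over the rows and then over the columns of a Gaussian matrix determines the least norm of a solution of $Zv\ge c$ (Proposition 1).

• **A complete proof for CS-SVM:** We deduce the theorem for every class prior, margin ratio and pair of means, and for every aspect ratio above the separability threshold. Feasibility, uniqueness of the limiting parameters, and convergence of the norm, alignments and intercept are all proved here. No auxiliary random program is introduced, and multipliers are never truncated.

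The outside ingredients are the law of large numbers and textbook calculus and convexity. The latter includes the fact that pointwise convergence of convex functions is locally uniform, which [KPOT21] also uses.

### 1.3 Connections to related literature

**Max-margin asymptotics:** Theorems 1 and 2 below are due to [KPOT21]; our contribution is the proof. Closely related analyses appear in [DKT19, MRSY19, KA20, LZZ25], the last of which also finds the distribution of the training logits. The standard tool in this area is Gordon's inequality, usually in the form of the CGMT. That framework applies to many problems that we do not treat, and now extends to matrix variables [GMH26].

**Gardner's formula:** Proposition 1 is Gardner's capacity formula [Gar88] with random thresholds. For a constant threshold it was proved by Shcherbina and Tirozzi [ST03]. Stojnic [Sto13] gave a much shorter proof by applying Gordon's inequality to a program and to its dual. His argument is the closest in outline to ours, and we borrow from it the idea of using a one-sided bound twice. We replace the comparison inequality by a direct calculation that shows that a set is nonempty.

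**Cavity method:** Adding one constraint at a time is the idea of the cavity method [Méz89]; see [CS24] for a concise heuristic derivation of Gardner's formula. Such derivations estimate how the optimizer responds to the new constraint. We follow the support function of the feasible set and need no response estimate.

**Integral geometry:** For cones cut by hyperplanes, the conclusion of Lemma 2 is one half of the phase transition in [ALMT14]. Exact formulas for Euler characteristics of Gaussian preimages are given in [TA09]. Our calculation was suggested by the classical formula $\frac12\int(h^2-h'^2)$ for the area of a planar convex body with support function $h$ [San76]. Integrating along a rotation of two Gaussian vectors is the device of Maurey and Pisier [Pis86]. Appendix B uses the easiest case of Dvoretzky's phenomenon: a very wide Gaussian matrix maps a ball almost onto a ball. None of these results is invoked in our proofs. We have not found Lemma 1 in the literature.

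## 2 Problem setup

### 2.1 Data model

The examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, are i.i.d. with
$$\mathbb P\{y=+1\}=\pi\in(0,1),\qquad x\mid y\sim\mathcal N(\mu_y,I_d).$$
The matrix $M=[\mu_+\ \ \mu_-]$ has rank $r\in\{1,2\}$, and its Gram matrix $M^\top M=VS^2V^\top$ does not depend on $n$. Here $S\in\mathbb R^{r\times r}$ is diagonal and positive definite, and $V\in\mathbb R^{2\times r}$ has orthonormal columns.

### 2.2 CS-SVM and balanced error

Fix $\delta>0$ and put $\Delta_{+1}=\delta$, $\Delta_{-1}=1$. The CS-SVM classifier $(\hat w,\hat b)$ is any solution of
$$\min_{w,b}\ \|w\|\quad\text{sub. to}\quad y_i(w^\top x_i+b)\ge\Delta_{y_i},\quad i\in[n].\tag{1}$$
Its **class-conditional risks** are $\mathcal R_\pm=\mathbb P\{y(\hat w^\top x+\hat b)<0\mid y=\pm1\}$, where the probability is over a fresh example. Its **balanced error** is $\mathcal R_{\rm bal}=(\mathcal R_++\mathcal R_-)/2$.

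**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B^N$ for the closed unit ball of $\mathbb R^N$, and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. The maps $(x)_+=\max\{x,0\}$ and $(x)_-=\min\{x,0\}$ act entrywise on vectors, as do inequalities. The variable $G$ is standard normal and independent of all others, and $Q(x)=\mathbb P\{G>x\}$. The standard basis of $\mathbb R^2$ is $e_1,e_2$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 3 Label-imbalanced classification

### 3.1 The cost of a Gaussian constraint

Let $K\subseteq\alpha\mathcal B^N$ be compact and convex. Its support function is $h_K(g)=\max_{v\in K}g^\top v$, with $h_\emptyset=-\infty$. A *cut* with normal $z\sim\mathcal N(0,I_N)$ replaces $K$ by one of the following sets $K'$. We assign a cost to each.

| Cut | $K'$ | Cost |
|---|---|---|
| half-space with threshold $c\in\mathbb R$ | $\{v\in K: z^\top v\ge c\}$ | $\mathbb E(c+\alpha G)_+^2$ |
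| hyperplane (threshold $c=0$) | $\{v\in K: z^\top v=0\}$ | $\alpha^2$ |

**Lemma 1 (One cut)** *Consider a cut with threshold $c$ and cost $D$. Let $a\ge|c|$, $\lambda>0$ and $\phi(x)=\exp(-\lambda\max\{x,a\}^2)$. If $g\sim\mathcal N(0,I_N)$ is independent of $z$, then*
$$\mathbb E\,\phi(h_{K'}(g))\le\big(1+\lambda e^{\lambda a^2}D\big)\,\mathbb E\,\phi(h_K(g)).\tag{2}$$

Letting $\lambda\to0$ shows that the mean of $\max\{h_K(g),a\}^2$ drops by at most $D$. Thus $h_K(g)^2$ is a budget from which cuts are paid. The next lemma says that the set stays nonempty while the budget lasts.

**Lemma 2 (Many cuts)** *For each $n$, apply finitely many cuts with independent normals to a compact convex set $K\subseteq\alpha\mathcal B^N$. All parameters may depend on $n$. The set $K$ and the thresholds may be random, provided they are jointly independent of the normals. Let $D$ be the total cost given the thresholds, let $a$ be the largest absolute threshold, and let $g\sim\mathcal N(0,I_N)$ be independent of everything else. Suppose that $a^2/n\xrightarrow{P}0$ and that, for constants $0\le s<s'$,*
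$$D\le sn\quad\text{and}\quad h_K(g)\ge\sqrt{s'n}\qquad\text{w.h.p.}$$
*Then w.h.p. some point of $K$ survives all the cuts.*

Both lemmas are proved in Appendix A.

### 3.2 Minimum-norm solutions of Gaussian inequalities

**Proposition 1 (Gardner's formula with random thresholds)** *Let $Z\in\mathbb R^{n\times m}$ have i.i.d. standard normal entries, with $m/n\to\gamma>0$. Independently, let $c\in\mathbb R^n$ consist of i.i.d. copies of a square-integrable variable $C$. Put*
$$F(\alpha)=\|(C+\alpha G)_+\|_{L^2}-\alpha\sqrt\gamma .$$
*If $\alpha_0>0$ satisfies $F(\alpha_0)=0$ and $F'(\alpha_0)<0$, then*
$$\min\{\|v\|:Zv\ge c\}\xrightarrow{P}\alpha_0,$$
*where $\min\emptyset=+\infty$.*

The formula can be read off from Lemma 2. The ball $\alpha\mathcal B^m$ has a budget of about $\alpha^2\gamma n$, and the $n$ constraints cost about $n\,\mathbb E(C+\alpha G)_+^2$. These agree when $F(\alpha)=0$. Appendix B gives the proof of both bounds.

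### 3.3 Sharp asymptotics for CS-SVM

Let $Y$ have the law of a label, and put $\nu_{+1}=SV^\top e_1$ and $\nu_{-1}=-SV^\top e_2$. In the notation of [KPOT21], $\nu_Y^\top=E_Y^\top VS$.

**Learning regime:** We let $d/n\to\gamma>\gamma_\star$, where
$$\gamma_\star=\inf_{t\in\mathbb R^r,\,b\in\mathbb R}\mathbb E\Big(\sqrt{1+\|t\|^2}\,G+\nu_Y^\top t-bY\Big)_-^2\tag{3}$$
is the threshold in [KPOT21, Eq. (55)]. We use only this definition of $\gamma_\star$.

For $q>0$, $\rho\in\mathcal B^r$ and $b\in\mathbb R$, let
$$\eta_\delta(q,\rho,b)=\mathbb E\Big(G+\nu_Y^\top\rho+\frac{bY-\Delta_Y}{q}\Big)_-^2-(1-\|\rho\|^2)\gamma.\tag{4}$$

**Theorem 1 (Balanced error of CS-SVM, [KPOT21])** *Let $\delta>0$ and $d/n\to\gamma>\gamma_\star$. Exactly one triplet $(q_\delta,\rho_\delta,b_\delta)$ satisfies*
$$\eta_\delta(q_\delta,\rho_\delta,b_\delta)=0,\qquad(\rho_\delta,b_\delta)\in\arg\min_{\|\rho\|\le1,\ b\in\mathbb R}\eta_\delta(q_\delta,\rho,b).\tag{5}$$
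*Program (1) is feasible w.h.p., and*
$$\Big(\|\hat w\|,\frac{\hat w^\top\mu_+}{\|\hat w\|},\frac{\hat w^\top\mu_-}{\|\hat w\|},\hat b\Big)\xrightarrow{P}\big(q_\delta,\ e_1^\top VS\rho_\delta,\ e_2^\top VS\rho_\delta,\ b_\delta\big).\tag{6}$$
*Consequently,*
$$\mathcal R_+\xrightarrow{P}Q\big(e_1^\top VS\rho_\delta+b_\delta/q_\delta\big),\qquad\mathcal R_-\xrightarrow{P}Q\big(-e_2^\top VS\rho_\delta-b_\delta/q_\delta\big),$$
*and $\mathcal R_{\rm bal}$ converges in probability to the average of these two limits.*

Once the intercept and the component of $w$ in the span of the means are fixed, (1) is the problem of Proposition 1. What remains is a convex minimization in at most three variables. Appendix C carries this out.

## 4 Group-sensitive classification

**Data model:** Each example now has a group $j\in\{1,2\}$, independent of its label, with $\mathbb P\{j=1\}\in(0,1)$. The features satisfy $x\mid(y,j)\sim\mathcal N(y\mu_j,I_d)$, and $V,S$ are defined from $M=[\mu_1\ \ \mu_2]$. The group-sensitive SVM (GS-SVM) is (1) with required margin $\delta$ in group 1 and $1$ in group 2. Write $\mathcal R_{\pm,j}$ for its risk given label $\pm1$ and group $j$.

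**Learning regime:** Let $J$ have the law of a group, independently of $Y$. Define $\tilde\gamma_\star$ and $\tilde\eta_\delta$ by (3) and (4), with $\nu_Y$ replaced by $SV^\top e_J$ and $\Delta_Y$ by the margin required in group $J$.

**Theorem 2 (Equal Opportunity of GS-SVM, [KPOT21])** *If $d/n\to\gamma>\tilde\gamma_\star$, then (5) with $\tilde\eta_\delta$ in place of $\eta_\delta$ has a unique solution $(\tilde q,\tilde\rho,\tilde b)$, and*
$$\mathcal R_{\pm,j}\xrightarrow{P}Q\big(e_j^\top VS\tilde\rho\pm\tilde b/\tilde q\big),\qquad j=1,2.$$

In particular, this gives the limit of the difference of equal opportunity $\mathcal R_{+,1}-\mathcal R_{+,2}$. See Appendix D for the proof.

## 5 Future work

Lemma 1 is non-asymptotic, so it may yield finite-sample versions of Theorem 1, including for priors that vanish with $n$. It would also be useful to have an analogue for several coupled constraints per example, as in multiclass SVM. Our calculation relies on the Lagrange multiplier of a cut being a scalar.

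## A The cost of Gaussian constraints

### A.1 Proof of Lemma 1

We may assume $K\ne\emptyset$. We use two standard facts. First, $h_K$ is Lipschitz and differentiable almost everywhere, and its gradient at $g$ is the maximizer of $g^\top v$ over $K$ [Roc70, §25]. Second, since $K$ is compact and convex, Lagrange duality [Roc70, Corollary 37.3.2] gives, for a half-space cut,
$$h_{K'}(g)=\inf_{\tau\ge0}\{h_K(g+\tau z)-c\tau\}.\tag{7}$$
Both sides are $-\infty$ when $K'$ is empty. We treat half-space cuts first.

**Integrating along the multiplier.** Substitute $\tau=\sinh t$ and put $\psi(t)=h_K(g+z\sinh t)-c\sinh t$. Let
$$k(x)=2\lambda xe^{-\lambda x^2}\mathbb 1[x>a]\ \ge0,$$
so that $\phi'=-k$ away from $a$. The function $\phi\circ\psi$ is locally Lipschitz, with derivative $-k(\psi)\psi'$ almost everywhere. Hence (7) gives
$$\phi(h_{K'}(g))-\phi(h_K(g))=\sup_{t\ge0}\phi(\psi(t))-\phi(\psi(0))\le\int_0^\infty k(\psi(t))\,(-\psi'(t))_+\,dt.\tag{8}$$

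**Rotating.** For fixed $t$, the vectors
$$g_t=\frac{g+z\sinh t}{\cosh t},\qquad z_t=\frac{z-g\sinh t}{\cosh t}$$
are independent and standard Gaussian, and $z\cosh t=g_t\sinh t+z_t$. Almost surely $v_t=\nabla h_K(g_t)\in K$ exists. Set $W_t=h_K(g_t)=g_t^\top v_t$ and $\xi_t=-z_t^\top v_t$. Since $h_K$ is positively homogeneous,
$$\psi(t)=W_t\cosh t-c\sinh t,\qquad\psi'(t)=(z^\top v_t-c)\cosh t=W_t\sinh t-c\cosh t-\xi_t.$$
The law of $(W_t,\xi_t)$ does not depend on $t$. By Tonelli's theorem, we may therefore replace this pair by $(W,\xi)=(W_0,\xi_0)$ when taking the expectation of (8). With $\ell(t)=W\cosh t-c\sinh t$, we obtain
$$\mathbb E\phi(h_{K'}(g))-\mathbb E\phi(W)\le\mathbb E\int_0^\infty k(\ell(t))\,(\xi-\ell'(t))_+\,dt.\tag{9}$$

**Bounding the integral.** Fix $(W,\xi)$. The integrand vanishes outside $\Lambda=\{t\ge0:\ell(t)>a\}$. On $\Lambda$ the following hold.

(i) $e^{-\lambda\ell^2}\le e^{\lambda a^2}\phi(W)$. If $W\le a$, the right side is $1$. Otherwise, use $\ell^2=\ell'^2+W^2-c^2\ge W^2-a^2$.

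(ii) $\ell'\ge-c$. Indeed, $\ell>|c|$ and $\sinh t\ge\cosh t-1$ give
$$\ell'\cosh t=\ell\sinh t-c\ge|c|(\cosh t-1)-c\ge-c\cosh t.$$

(iii) $\ell'$ is strictly increasing. Indeed, $\Lambda$ lies in the interval $\{t\ge0:W>c\tanh t\}$, on which $\ell''=\ell>0$.

The substitution $x=\ell'(t)$, $dx=\ell(t)\,dt$ now bounds the integral in (9) by
$$\lambda e^{\lambda a^2}\phi(W)\int_{-c}^\infty2(\xi-x)_+\,dx=\lambda e^{\lambda a^2}\phi(W)\,(c+\xi)_+^2.$$
Given $g$, the value $W=h_K(g)$ is fixed, and $\xi$ is centered normal with standard deviation $\|v_0\|\le\alpha$. The function $\sigma\mapsto\mathbb E(c+\sigma G)_+^2$ is even and convex, hence nondecreasing for $\sigma\ge0$. Thus $\mathbb E[(c+\xi)_+^2\mid g]\le D$, which proves (2).

**Hyperplane cuts.** Here (7) holds with $c=0$ and $\tau$ ranging over $\mathbb R$. So $h_{K'}(g)$ is the smaller of the values for the two cuts $z^\top v\ge0$ and $-z^\top v\ge0$. The increase of $\phi$ is therefore at most the sum of the two nonnegative increases for these cuts. Each has cost $\alpha^2/2$, and (2) follows. ∎

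### A.2 Proof of Lemma 2

Condition on $K$ and the thresholds, and let $P_n$ be the conditional probability that no point survives. Apply Lemma 1 to each cut in turn, conditionally on the earlier normals. Since $1+x\le e^x$ and $\phi(-\infty)=e^{-\lambda a^2}$,
$$e^{-\lambda a^2}P_n\le\exp\big(\lambda e^{\lambda a^2}D\big)\,\mathbb E_g\phi(h_K(g))\le\exp\big(\lambda e^{\lambda a^2}D\big)\Big(e^{-\lambda s'n}+\mathbb P_g\{h_K(g)<\sqrt{s'n}\}\Big).$$
Take $\lambda=L/n$ with $L>0$ fixed. The hypotheses give $P_n\le e^{-L(s'-s)}+o_P(1)$. Since $P_n\le1$, it follows that $\limsup_n\mathbb EP_n\le e^{-L(s'-s)}$. Let $L\to\infty$. ∎

## B Minimum-norm solutions: Proof of Proposition 1

**Upper bound: cutting by rows.** Every $\alpha$ slightly larger than $\alpha_0$ has $F(\alpha)<0$. Cut $K=\alpha\mathcal B^m$ by the $n$ inequalities $Zv\ge c$. By the law of large numbers,
$$D/n\xrightarrow{P}\mathbb E(C+\alpha G)_+^2<\alpha^2\gamma,\qquad h_K(g)/\sqrt n=\alpha\|g\|/\sqrt n\xrightarrow{P}\alpha\sqrt\gamma.$$
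Also $\max_ic_i^2/n\xrightarrow{P}0$, because $\mathbb EC^2<\infty$. By Lemma 2, w.h.p. there is a solution of norm at most $\alpha$.

**Lower bound: cutting by columns.** For every $u\ge0$, each solution of $Zv\ge c$ satisfies
$$c^\top u\le\|Z^\top u\|\,\|v\|.\tag{10}$$
We look for $u$ that makes this bound sharp. Let $R=(C+\alpha_0G)_+/\|(C+\alpha_0G)_+\|_{L^2}$ and $\kappa=-F'(\alpha_0)>0$. Differentiating $F$ gives the first identity below. The second follows from it and from $\mathbb E[R(C+\alpha_0G)]=\alpha_0\sqrt\gamma$, which restates $F(\alpha_0)=0$:
$$\mathbb E[RG]=\sqrt\gamma-\kappa,\qquad\mathbb E[RC]=\alpha_0\kappa.\tag{11}$$

Fix $\varepsilon>0$. To express "$Z^\top u$ is small" by linear equations, we add a short slack vector $p$ of very high dimension. Define
$$K=\big\{u\in\mathcal B^n:\ u\ge0,\ c^\top u\ge(\alpha_0\kappa-\varepsilon)\sqrt n\big\}\ \times\ \frac{\kappa+\varepsilon}{n}\,\mathcal B^{n^3}.$$
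Let $H\in\mathbb R^{m\times n^3}$ be an independent standard Gaussian matrix, and impose on $(u,p)\in K$ the $m$ equations
$$Z^\top u+Hp=0.\tag{12}$$
These are hyperplane cuts whose normals, the rows of $[Z^\top\ H]$, are independent standard Gaussian vectors. Points of $K$ have squared norm at most $1+(\kappa+\varepsilon)^2/n^2$, so the total cost satisfies $D/n\to\gamma$.

To bound the support function at a standard Gaussian $(g,g')\in\mathbb R^n\times\mathbb R^{n^3}$, take $u_0=(c+\alpha_0g)_+/\|(c+\alpha_0g)_+\|$, which is well defined w.h.p. By the law of large numbers and (11),
$$c^\top u_0/\sqrt n\xrightarrow{P}\alpha_0\kappa,\qquad g^\top u_0/\sqrt n\xrightarrow{P}\sqrt\gamma-\kappa.$$
Thus w.h.p. $u_0$ belongs to the first factor of $K$, and
$$\frac{h_K(g,g')}{\sqrt n}\ge\frac{g^\top u_0}{\sqrt n}+(\kappa+\varepsilon)\frac{\|g'\|}{n^{3/2}}\xrightarrow{P}\sqrt\gamma+\varepsilon.$$
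By Lemma 2, w.h.p. some $(u,p)\in K$ solves (12).

Finally, summing the variances of the entries gives $\mathbb E\|n^{-3}HH^\top-I_m\|_F^2=m(m+1)/n^3\to0$. Hence $\|H\|_{\rm op}=(1+o_P(1))n^{3/2}$, and w.h.p.
$$\|Z^\top u\|=\|Hp\|\le(\kappa+2\varepsilon)\sqrt n.$$
By (10), w.h.p. every solution $v$ has $\|v\|\ge(\alpha_0\kappa-\varepsilon)/(\kappa+2\varepsilon)$. Let $\varepsilon\to0$. ∎

## C Asymptotic analysis of CS-SVM

### C.1 Reduction to $r+1$ variables

Write $M=USV^\top$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns, and complete $U$ to an orthogonal matrix $[U\ U_\perp]$. Then
$$y_iU^\top x_i=\nu_{y_i}+\zeta_i,\qquad y_iU_\perp^\top x_i=z_i,$$
where $y_i$, $\zeta_i\sim\mathcal N(0,I_r)$ and $z_i\sim\mathcal N(0,I_{d-r})$ are independent. Let $Z$ have rows $z_i^\top$. For $w=U\theta+U_\perp v$, the constraints of (1) read
$$Zv\ge c(\theta,b),\qquad c_i(\theta,b)=\Delta_{y_i}-by_i-(\nu_{y_i}+\zeta_i)^\top\theta.$$
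For fixed $(\theta,b)$, these thresholds are independent of $Z$. They are i.i.d. copies of
$$C_{\theta,b}=\Delta_Y-bY-(\nu_Y+\zeta)^\top\theta,$$
where $\zeta\sim\mathcal N(0,I_r)$ is independent of $Y$. Solving (1) amounts to minimizing
$$f_n(\theta,b)=\|\theta\|^2+\min\{\|v\|^2:Zv\ge c(\theta,b)\}\in[0,\infty].$$
This function is convex, being a partial minimum of a jointly convex problem. It is minimized at $(\hat\theta,\hat b)$, where $\hat\theta=U^\top\hat w$, and its minimum is $\|\hat w\|^2$.

### C.2 The limiting program

Define the convex function
$$F(\theta,b,\alpha)=\|(C_{\theta,b}+\alpha G)_+\|_{L^2}-\alpha\sqrt\gamma$$
on $\mathbb R^{r+2}$, and consider
$$\min\ \|\theta\|^2+\alpha^2\quad\text{sub. to}\quad F(\theta,b,\alpha)\le0.\tag{13}$$

**Lemma 3 (Limiting parameters)** *If $\gamma>\gamma_\star$, then (13) has a unique solution $\omega_*=(\theta_*,b_*,\alpha_*)$. It satisfies $\alpha_*>0$, $F(\omega_*)=0$ and $\partial_\alpha F(\omega_*)<0$. With $q_*=(\|\theta_*\|^2+\alpha_*^2)^{1/2}$, the triplet $(q_*,\theta_*/q_*,b_*)$ is the unique solution of (5).*

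*Proof.* At every point $\omega=(\theta,b,\alpha)$ we have $\mathbb P\{C_{\theta,b}+\alpha G>0\}>0$. If $(\theta,\alpha)\ne0$, this is due to the Gaussian term. Otherwise, it holds because one of the two labels has $bY\le0$. Consequently $F$ is continuously differentiable, $F(\omega)\le0$ forces $\alpha>0$, and
$$\frac{F(s\omega)}{s}=\big\|\big(\Delta_Y/s-bY-(\nu_Y+\zeta)^\top\theta+\alpha G\big)_+\big\|_{L^2}-\alpha\sqrt\gamma\tag{14}$$
is strictly decreasing in $s>0$.

**Existence.** Choose $(t,b)$ for which the expectation in (3) is less than $\gamma$. At $\omega=(t,-b,1)$, the limit of (14) as $s\to\infty$ is negative, so (13) is feasible. Since both labels have positive probability, $F\to\infty$ as $|b|\to\infty$, uniformly for bounded $(\theta,\alpha)$. Hence a minimizer $\omega_*$ exists. Every minimizer has $F=0$, since otherwise it could be scaled down slightly.

**Uniqueness.** Strict convexity of the objective in $(\theta,\alpha)$ determines $(\theta_*,\alpha_*)$. Since every minimizer has $F=0$, we have $F(\theta_*,b,\alpha_*)\ge0$ for all $b$. Thus $b_*$ minimizes $b\mapsto\mathbb E(C_{\theta_*,b}+\alpha_*G)_+^2$. This function has second derivative $2\,\mathbb P\{C_{\theta_*,b}+\alpha_*G>0\}>0$, so $b_*$ is unique.

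**Sign of the derivative.** By (14), $F(2\omega_*)<0$, so Slater's condition holds. The KKT conditions give $2\alpha_*+\tau\,\partial_\alpha F(\omega_*)=0$ for some $\tau\ge0$. As $\alpha_*>0$, we get $\partial_\alpha F(\omega_*)<0$.

**Equivalence with (5).** Associate with $(q,\rho,b)$ the point $\omega=(\theta,b,\alpha)=(q\rho,\,b,\,q\sqrt{1-\|\rho\|^2})$. The variable $\alpha G-\zeta^\top\theta$ is $\mathcal N(0,q^2)$ and independent of $Y$, so
$$q^2\eta_\delta(q,\rho,b)=\mathbb E(C_{\theta,b}+\alpha G)_+^2-\alpha^2\gamma.$$
This has the same sign as $F(\omega)$. Hence the triplet solves (5) if and only if $F(\omega)=0$ and $F\ge0$ at all points whose objective value is $q^2$. The first condition forces $q\ge q_*$. The second forces $q\le q_*$, because (14) gives $F((q/q_*)\omega_*)<0$ for $q>q_*$. Thus $\omega$ solves (13), and $\omega=\omega_*$. Conversely, $\omega_*$ meets both conditions, since $F$ vanishes at every minimizer. ∎

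### C.3 Proof of Theorem 1

We use the following standard fact [AG82, Theorem II.1]. *If real-valued random convex functions on an open convex subset of $\mathbb R^k$ converge pointwise in probability to a deterministic real function, then they converge uniformly in probability on every compact subset.*

Lemma 3 proves the first assertion of the theorem, with $(q_\delta,\rho_\delta,b_\delta)=(q_*,\theta_*/q_*,b_*)$. By the implicit function theorem, there are a closed cube $\mathcal I$ centered at $(\theta_*,b_*)$ and a continuous function $\alpha(\theta,b)>0$ on $\mathcal I$ such that $\alpha(\theta_*,b_*)=\alpha_*$ and
$$F=0,\qquad\partial_\alpha F<0\qquad\text{at }(\theta,b,\alpha(\theta,b)).$$
Proposition 1, with $m=d-r$, gives
$$f_n(\theta,b)\xrightarrow{P}f(\theta,b):=\|\theta\|^2+\alpha(\theta,b)^2\qquad\text{for each }(\theta,b)\in\mathcal I.$$
By Lemma 3, the continuous function $f$ attains its minimum $q_*^2$ only at the center of $\mathcal I$.

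W.h.p. $f_n$ is finite at the vertices of $\mathcal I$, hence on all of $\mathcal I$. In particular, (1) is feasible w.h.p. Apply the fact above on the interior of $\mathcal I$, replacing $f_n$ by $0$ on the exceptional event. It shows that $f_n\to f$ uniformly in probability on any sufficiently small closed ball centered at $(\theta_*,b_*)$.

W.h.p., then, $f_n>f_n(\theta_*,b_*)$ on the whole boundary of that ball. By convexity, the same inequality holds everywhere outside it. So the minimum of $f_n$ is attained, and all its minimizers lie in the ball. Since the radius is arbitrary and the convergence is uniform,
$$(\hat\theta,\hat b)\xrightarrow{P}(\theta_*,b_*),\qquad\|\hat w\|^2=\min f_n\xrightarrow{P}q_*^2.$$
As $M^\top\hat w=VS\hat\theta$, this is (6).

For a fresh example with label $\pm1$, the variable $\hat w^\top x$ is $\mathcal N(\hat w^\top\mu_\pm,\|\hat w\|^2)$. Therefore
$$\mathcal R_\pm=Q\Big(\pm\frac{\hat w^\top\mu_\pm+\hat b}{\|\hat w\|}\Big),$$
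and the limits of the risks follow from (6) by continuity. ∎

## D Asymptotic analysis of GS-SVM: Proof of Theorem 2

In the group model, $y_iU^\top x_i=SV^\top e_{j_i}+\zeta_i$ and $y_iU_\perp^\top x_i=z_i$, with standard Gaussian noise independent of $(y_i,j_i)$. Appendix C used only three properties of $(Y,\Delta_Y,\nu_Y)$: it takes finitely many values, the required margin is positive, and both labels have positive probability. All three hold after the substitutions of Section 4. The same argument therefore gives the unique triplet and
$$(\|\hat w\|,\ U^\top\hat w,\ \hat b)\xrightarrow{P}(\tilde q,\ \tilde q\tilde\rho,\ \tilde b).$$
The theorem follows from $\mathcal R_{\pm,j}=Q\big((\hat w^\top\mu_j\pm\hat b)/\|\hat w\|\big)$ and $\hat w^\top\mu_j=e_j^\top VSU^\top\hat w$. ∎
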